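# Statistical Inference for Stochastic Gradient Descent: Optimal Confidence Regions under Heterogeneous Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise in a stochastic gradient may have infinite variance in some directions and lighter tails in others. Available confidence regions for stochastic gradient descent (SGD) then shrink at the slowest rate in every direction. We determine the smallest attainable order of volume, and attain it, when the tail indices and their directions are all unknown. We first find the polynomial step sizes for which Polyak–Ruppert averaging matches the rate of the noise in every direction. For a range of tail indices there are none. We then construct a one-pass confidence region with asymptotically exact coverage for noise in an operator-stable domain of attraction. A lower bound shows that no valid method has a smaller order of volume, even with the full data in memory. Optimal regions may have to be curved: beyond an explicit threshold, every convex region is in general polynomially too large. As a consequence, a linear functional whose influence function has finite variance admits root-$n$ Gaussian inference when the heaviest tail index exceeds $4/3$. Below $4/3$, it admits in general no root-$n$ inference.

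**Keywords:** infinite variance; operator-stable laws; stochastic gradient descent; confidence regions

## 1 Introduction

Estimating a parameter often amounts to locating the minimizer $\theta^*\in\mathbb R^d$ of an expected loss $\ell$ from noisy gradients. SGD does so through the recursion
$$
\theta_k=\theta_{k-1}-\eta_k g_k,\qquad g_k=g(\theta_{k-1},\xi_k), \tag{1}
$$
where the $\xi_k$ are i.i.d. and $\mathbb Eg(\theta,\xi)=\nabla\ell(\theta)$. We seek regions $\mathcal R_n$ that satisfy $\mathbb P(\theta^*\in\mathcal R_n)\to1-\delta$ and are as small as possible.

Under finite variance, the Polyak–Ruppert average $\bar\theta_n=n^{-1}\sum_{k\le n}\theta_k$ and its sandwich ellipsoid meet both requirements. Blanchet, Glynn and Yang (2026) obtained exact coverage under infinite variance. They divide $\bar\theta_n-\theta^*$ by a scalar normalizer and calibrate by subsampling. The shape of their region is fixed in advance, and its radius is set by the heaviest tail. They also show that their ellipsoidal alternative degenerates once two coordinates have different tail indices.

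The resulting loss can be large. Suppose one noise coordinate has tail index $3/2$ and the others have finite variance. A ball at the heaviest scale has volume of order $n^{-d/3}$. The average of the noise vectors occupies a volume of order only $n^{-1/3-(d-1)/2}$. There are two obstacles to transferring this accuracy to $\theta^*$:

(a) The recursion (1) carries large gradients into directions whose own noise is light.

(b) The square of the error in a heavy direction can exceed the error in a light direction, so the problem need not be asymptotically linear.

This paper determines what can be achieved despite these obstacles. Our contributions are as follows.

(a) We find the window of step-size exponents in which averaging is accurate in every direction (Theorem 1). In the example above, the window is empty.

(b) We construct a region with asymptotically exact coverage and with the volume order of the averaged noise (Theorem 2). It uses one SGD run, $o(n)$ further gradient queries, and memory that does not grow with $n$. It requires no Hessian oracle, tail information or subsampling exponent.

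(c) We prove that this order of volume is optimal (Theorem 3) and locate the threshold beyond which convex regions cannot attain it (Theorem 4). For root-$n$ inference on a light-tailed functional, the threshold is tail index $4/3$ (Corollary 1).

### 1.1 Related literature

For finite variance, see Polyak and Juditsky (1992) for the limit theory, Chen et al. (2020) and Lee et al. (2022) for inference, and Duchi and Ruan (2021) for optimality. Stable limits were obtained by Wang et al. (2021) for averaged SGD and by Blanchet, Mijatović and Yang (2024) for the last iterate. Recent work treats mini-batches (Glowacki, Kulik and Soulier, 2026), constant steps (Li et al., 2026) and momentum (Suvorikova et al., 2026). To our knowledge, these limit theorems all use a single tail index, and the optimal size of a confidence region under heterogeneous tails has not been determined.

Self-normalization for heavy tails goes back to Logan et al. (1973), and its calibration by subsampling to Romano and Wolf (1999). Limits of matrix-normalized sums were introduced by Sharpe (1969). Their joint behavior with the sample second-moment matrix is due to Meerschaert and Scheffler (1999), and we rely on that theory. Wang and Zhou (2026) proved that Hotelling's statistic has a chi-square limit only under generalized normal attraction, so tabulated critical values are unavailable here.

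Several of our devices are classical: inversion of a score test (Anderson and Rubin, 1949), finite differences in stochastic approximation (Venter, 1967), and exact ranks among finitely many replicates (Dwass, 1957). Our lower bound tilts the data distribution by a bounded function, as do Duchi and Ruan (2021) and Dang et al. (2023). Curved regions are familiar as a finite-sample effect in nonlinear regression (Bates and Watts, 1980). Here curvature changes the exponent of the volume.

### 1.2 Notation

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Rightarrow$ for convergence in distribution. The relation $\lesssim$ hides a constant factor. A random sequence is *polynomially small* if it is $O_p(n^{-\varepsilon})$ for some $\varepsilon>0$. "With high probability" means with probability tending to one.

## 2 Problem setup

This section states the assumptions and describes what ordinary averaging achieves. All proofs are in the Supplementary Material.

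### 2.1 Background and assumptions

The initial point $\theta_0$ is deterministic. Write
$$
X_k=g(\theta^*,\xi_k),\qquad S_n=\sum_{k\le n}X_k,\qquad C_n=\sum_{k\le n}X_kX_k^\top,\qquad H=\nabla^2\ell(\theta^*),
$$
and let $X$ be a generic copy of $X_1$.

**Assumption 1.** The loss is differentiable, $\mu$-strongly convex, and $C^\infty$ near $\theta^*$. For some $K$ and all $\theta,\theta'$,
$$
\mathbb E|g(\theta,\xi)-g(\theta',\xi)|^2\le K^2|\theta-\theta'|^2 .
$$

**Assumption 2.** There are invertible matrices $A_n$ such that $A_nS_n\Rightarrow L_1$, where $L_1$ is *full*, that is, not supported on an affine hyperplane. Moreover, $A_{\lfloor tn\rfloor}A_n^{-1}\to t^{-E}$ locally uniformly in $t>0$. The eigenvalues of the matrix $E$ have real parts $1/\alpha_1,\dots,1/\alpha_d$, where $1<\alpha_1\le\dots\le\alpha_d\le2$.

This is the generalized domain of attraction of an operator-stable law with all indices above one. Norming matrices for a full limit can always be chosen to vary regularly in the stated sense (Meerschaert and Scheffler, 2001, Chapter 8). The assumption includes:

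- noise with a finite nonsingular covariance;
- the regularly varying noise of Blanchet, Glynn and Yang (2026), when its limit is full;
- every invertible linear image of independent centered coordinates in stable domains of attraction with indices in $(1,2]$.

Set $\beta_i=1-1/\alpha_i\in(0,1/2]$. Let $s_1\ge\dots\ge s_d$ be the singular values of $(nA_n)^{-1}$, with left singular vectors $u_1,\dots,u_d$. We suppress their dependence on $n$. They are the scales and axes of the averaged noise $S_n/n$. The spectral decomposition of regularly varying matrices (Meerschaert and Scheffler, 2001, Chapter 4) gives
$$
s_i=n^{-\beta_i+o(1)},\qquad v_n:=s_1\cdots s_d=n^{-(\beta_1+\dots+\beta_d)+o(1)} . \tag{2}
$$

### 2.2 Limit theory for averaged iterates

**Theorem 1.** Let $\eta_k=ck^{-\rho}$, with $c>0$ and $0<\rho<1$.

(a) Under Assumptions 1 and 2, if
$$
\frac2{\alpha_1}-\frac1{\alpha_d}<\rho<\frac{\alpha_1}{\alpha_d}, \tag{3}
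$$
then $nA_nH(\bar\theta_n-\theta^*)=-A_nS_n+o_p(1)$.

(b) Given $1<\alpha<\alpha'\le2$, there is a problem in dimension $d=4$ satisfying both assumptions, with $\alpha_1=\alpha$ and $\alpha_d=\alpha'$, such that
$$
|nA_nH(\bar\theta_n-\theta^*)|\to\infty\quad\text{in probability}
$$
whenever $\rho>\alpha/\alpha'$ or $\rho<2/\alpha-1/\alpha'$.

For equal indices, (3) is the familiar condition $1/\alpha<\rho<1$. For unequal indices it narrows from both sides. Small steps leave too little time for the Hessian's mixing of directions to average out. Large steps produce excursions that curvature turns into bias.

If $\alpha(1+\alpha)<2\alpha'$, the problem in (b) defeats every exponent $\rho$. For $\alpha'=2$, this happens when $\alpha<(\sqrt{17}-1)/2\approx1.56$.

### 2.3 The inference challenge

Near $\theta^*$, a sample determines $\nabla\ell$ up to the error $S_n/n$. This suggests the benchmark sets
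$$
\mathcal O_n(r)=\{\theta:|nA_n\nabla\ell(\theta)|\le r\}.
$$
For bounded $r$, their volume is of order $r^dv_n$. They are preimages of thin ellipsoids under a nonlinear map.

To construct a region of this form, we must handle the unknown matrix $A_n$, the unknown limit law and the unknown map $\nabla\ell$. Theorem 1 shows that $\bar\theta_n$ need not even be a suitable center.

## 3 Matrix self-normalized inference

We estimate the gradient map near $\theta^*$ and retain the points at which it is not significantly different from zero. In gradient space, the empirical second-moment matrix cancels $A_n$.

### 3.1 Corrected gradient statistic

Suppose a polynomial map $\hat p$ approximates the increments of $\nabla\ell$. For a block $I_b$ of $n_b$ iterations, define
$$
\hat G_b(\theta)=\frac1{n_b}\sum_{k\in I_b}\{g_k+\hat p(\theta)-\hat p(\theta_{k-1})\},\qquad
\Sigma_b=\frac1{n_b}\sum_{k\in I_b}g_kg_k^\top . \tag{4}
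$$
The correction moves each observed gradient from its query point to $\theta$. It can be computed after the run from the block averages of the monomials in $\theta_{k-1}$. The difference $\hat G_b-\hat G_{b'}$ does not depend on $\theta$.

### 3.2 Block calibration

Fix integers $1\le j\le B$ with $j/(B+1)=1-\delta$. For example, $j=B=19$ gives level 95%.

**Algorithm 1.** Set $m=\lfloor n/((B+1)\log n)\rfloor$ and $\eta_k=c\log(k+1)/k$, with any $c>0$.

1. Run (1) for $m$ steps. Let $\hat s_1^2$ and $\hat s_d^2$ be the largest and smallest eigenvalues of $m^{-2}\sum_{k\le m}g_kg_k^\top$. Let $D$ be an integer nearest to $\log\hat s_d/\log\hat s_1$. Put $h=\hat s_d^{1/(D+1)}$ and $R=(h\hat s_1)^{1/2}$.
2. Continue to step $n$. Use the calibration blocks $I_b=(bm,(b+1)m]$, $1\le b\le B$, and the main block $I_0=((B+1)m,n]$. In each block, record the averages of $g_k$, of $g_kg_k^\top$, and of the monomials in $\theta_{k-1}$ of degree at most $D$.
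3. For each $z\in\mathbb N_0^d$ with $\sum_i z_i\le D$, average $m$ fresh gradients at $\theta_n+hz$. Let $\hat p$ be the unique polynomial map of degree at most $D$ that interpolates these averages.
4. For $1\le b\le B$, compute $T_b=m(\hat G_b-\hat G_0)^\top\Sigma_b^{-1}(\hat G_b-\hat G_0)$. Let $\hat q$ be the $j$th smallest of these values.
5. With $T_0(\theta)=n_0\hat G_0(\theta)^\top\Sigma_0^{-1}\hat G_0(\theta)$, output
$$
\mathcal R_n=\{\theta:|\theta-\theta_n|\le R,\ T_0(\theta)\le\hat q\}.
$$

If a step is undefined, or Step 3 needs more than $n$ queries, output $\mathbb R^d$. This event has vanishing probability. Each observation is used for one gradient evaluation and then discarded.

Let $W$ be the quadratic variation at time one of the Lévy process generated by $L_1$. It is almost surely invertible (Lemma S1). Put $Z=L_1^\top W^{-1}L_1$.

**Theorem 2.** Under Assumptions 1 and 2,
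$$
\mathbb P(\theta^*\in\mathcal R_n)\to1-\delta .
$$
Moreover, $\mathcal R_n\subset\mathcal O_n(r_n)$ with high probability for some $r_n=O_p(1)$, and
$$
\frac{\operatorname{vol}(\mathcal R_n)}{v_n}\Rightarrow\frac{\omega_d\,Z_{(j)}^{d/2}\sqrt{\det W}}{\det H}.
$$
Here $\omega_d$ is the volume of the unit ball, and $Z_{(j)}$ is the $j$th smallest of $B$ i.i.d. copies of $Z$, independent of $W$. The same conclusions hold if $D$ is any fixed integer with $(D+1)\beta_1>\beta_d$.

No continuity condition is imposed on the limit law, because Lemma S1 shows that $Z$ has no atoms. Compared with a ball of radius $s_1$, the volume is smaller by the factor $n^{\sum_i(\beta_i-\beta_1)+o(1)}$.

### 3.3 Optimality

A competing region $\mathcal C_n$ may be any jointly measurable, possibly randomized, set computed from $\xi_1,\dots,\xi_{2n}$. It may store the data and use the function $g$.

Some uniformity is needed for a lower bound at a given law, since a procedure could simply guess $\theta^*$. Let $\mathcal N_n(\varepsilon)$ consist of the laws $dQ=(1+f)\,d\mathbb P$ of $\xi$ with
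$$
\mathbb Ef=0,\qquad |f|\le\varepsilon,\qquad n\mathbb Ef^2\le\varepsilon^2 .
$$
Such a perturbation changes every probability by a factor between $1-\varepsilon$ and $1+\varepsilon$. Let $\theta_Q$ be the zero of $\mathbb E_Qg(\cdot,\xi)$, which exists and is unique for large $n$. Call $\mathcal C_n$ *locally valid* if
$$
\liminf_n\ \inf_{Q\in\mathcal N_n(\varepsilon_n)}Q(\theta_Q\in\mathcal C_n)\ge1-\delta\qquad\text{for every }\varepsilon_n\to0 .
$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\kappa_n>0$ tend to zero.

(a) The region $\mathcal R_n$ is locally valid.

(b) Every locally valid region satisfies
$$
\liminf_n\inf_{\theta\in\mathcal O_n(\kappa_n)}\mathbb P(\theta\in\mathcal C_n)\ge1-\delta,\qquad
\liminf_n\mathbb P\{\operatorname{vol}(\mathcal C_n)\ge\kappa_nv_n\}\ge1-\delta .
$$

(c) Suppose $g(\theta,\xi)=\nabla\ell(\theta)+\xi$. Assume only that $\mathcal C_n$ has asymptotic coverage at least $1-\delta$ for each fixed law of $\xi$ whose induced problem satisfies Assumptions 1 and 2. Then some such law $Q$, with $|dQ/d\mathbb P-1|\le1/4$ and the same order of $v_n$, satisfies
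$$
\limsup_nQ\{\operatorname{vol}(\mathcal C_n)\ge\kappa_nv_n\}\ge1-\delta .
$$

Thus the sets $\mathcal O_n$ describe both the necessary shape and the necessary volume. Tail extrapolation can give faster estimates of a mean under second-order conditions (Peng, 2001). Part (c) rules out any prescribed improvement in rate that holds throughout Assumption 2, even for methods that are only pointwise valid.

### 3.4 Discussion of convex regions and root-$n$ inference

Define the vector $J(y)=\nabla^3\ell(\theta^*)[H^{-1}y,H^{-1}y,\cdot\,]$. It measures how a gradient error $y$ spreads to other directions through curvature.

**Theorem 4.** Let Assumptions 1 and 2 hold.

(a) Suppose $\beta_d<2\beta_1$, and take $D=1$. Let $\hat H$ be the linear part of $\hat p$. With high probability, $\mathcal R_n$ is an ellipsoid centered at
$$
\hat\theta_n=\frac1{n_0}\sum_{k\in I_0}(\theta_{k-1}-\hat H^{-1}g_k).
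$$
This estimator satisfies $nA_nH(\hat\theta_n-\theta^*)=-A_nS_n+o_p(1)$.

(b) Suppose $\beta_d>2\beta_1$ and $\liminf_n|u_d^\top J(u_1)|>0$. For every locally valid convex region and every $\kappa_n\to0$,
$$
\liminf_n\mathbb P\{\operatorname{vol}(\mathcal C_n)\ge\kappa_nv_n\,s_1^2/s_d\}\ge1-(d+1)\delta .
$$

For $\delta<1/(d+1)$, convexity therefore costs at least the factor $s_1^2/s_d=n^{\beta_d-2\beta_1+o(1)}$. The curvature condition holds for the planar problem with loss $\ell_2$ in Section B.2.

**Corollary 1.** Let Assumptions 1 and 2 hold. Fix $a\ne0$, put $w=H^{-1}a$, and suppose $\sigma^2=\mathbb E(w^\top X)^2<\infty$.

(a) If $\alpha_1>4/3$, then with $D=1$,
$$
\sqrt n\,a^\top(\hat\theta_n-\theta^*)\Rightarrow N(0,\sigma^2),\qquad
a^\top\hat H^{-1}\Sigma_0\hat H^{-\top}a\to\sigma^2\ \text{in probability}.
$$

(b) Suppose $\alpha_1<4/3$ and $\liminf_n|w^\top J(u_1)|>0$. Every locally valid interval for $a^\top\theta^*$ has length at least $n^{-2\beta_1-o(1)}\gg n^{-1/2}$, with probability at least $1-2\delta-o(1)$. The projection of $\mathcal R_n$ attains this exponent.

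The threshold $4/3$ is where the heavy directions are estimated at rate $n^{-1/4}$. This rate is a familiar sufficient condition in semiparametric inference (Chernozhukov et al., 2018). For $4/3<\alpha_1<(\sqrt{17}-1)/2$, root-$n$ inference is possible even though Polyak–Ruppert averaging can miss that rate for every $\rho$.

## 4 Conclusion

Under heterogeneous tails, the uncertainty about a minimizer is described by an ellipsoid in gradient space. One SGD run and a vanishing fraction of extra queries recover its preimage, with exact asymptotic coverage and the optimal order of volume. Two directions remain open.

**Finite samples and critical cases.** Our results are asymptotic. We give no rate for the coverage error and no numerical evaluation. We also do not treat optimal constants, the endpoints of (3), or convex regions when $\beta_d=2\beta_1$.

**Dimension and smoothness.** The dimension is fixed, and the algorithm stores $O\big((B+d)\binom{d+D}{D}+Bd^2\big)$ numbers. For a fixed degree $D$, the proof of Theorem 2 uses $D+2$ derivatives of $\ell$. We do not know the optimal one-pass volume for rougher losses.

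# Supplementary Material

Throughout, $e_k=\theta_k-\theta^*$ and $\zeta_k=g_k-\nabla\ell(\theta_{k-1})-X_k$. By Assumption 1, $\nabla\ell$ is a bi-Lipschitz bijection of $\mathbb R^d$. By (2),
$$
\|nA_n\|=1/s_d,\qquad \|A_n\|=n^{-1/\alpha_d+o(1)}\le n^{-1/2+o(1)} .
$$

## A Operator-stable limits

We use the following known consequences of Assumption 2. See Meerschaert and Scheffler (2001, Chapters 3, 4, 7 and 8).

**(F1)** $L_1$ is the value at time one of a Lévy process $L$ with $L_t\overset d=t^EL_1$, and it has a Lebesgue density. Let $\Gamma$ be its Gaussian covariance and $\nu$ its Lévy measure. Then $\nu$ is the image of $r^{-2}dr\otimes\Lambda(dz)$ under $(r,z)\mapsto r^Ez$, for a finite measure $\Lambda$ on a compact subset of $\mathbb R^d\setminus\{0\}$. The range of $\Gamma$ and the span of the support of $\nu$ are complementary $E$-invariant subspaces.

**(F2)** For every $\varepsilon>0$, uniformly in $m\le n$,
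$$
\|A_nA_m^{-1}\|\lesssim(n/m)^{-1/\alpha_d+\varepsilon},\qquad \|A_mA_n^{-1}\|\lesssim(n/m)^{1/\alpha_1+\varepsilon}.
$$

**(F3)** With $Y=A_nX$, we have $n\mathbb P(Y\in\cdot)\to\nu$ away from zero, and
$$
F_n:=n\,\mathbb E\frac{YY^\top}{1+|Y|^2}\to\Gamma+\int\frac{yy^\top}{1+|y|^2}\,\nu(dy).
$$
The limit is positive definite because $L_1$ is full. Also,
$$
(A_nS_n,A_nC_nA_n^\top)\Rightarrow(L_1,W),\qquad W=\Gamma+\sum_{t\le1}\Delta L_t\Delta L_t^\top .
$$
The last statement is the triangular-array limit theorem for $(Y,YY^\top)$; see also Meerschaert and Scheffler (1999).

**Lemma S1.**

(a) $\mathbb E|X|^p<\infty$ for $1\le p<\alpha_1$, and $\sup_n n\,\mathbb E\min(|Y|,|Y|^2)<\infty$.

(b) $W$ is almost surely invertible, and $Z$ has no atoms.

*Proof.* (a) Taking the trace of $F_n$ gives $n\mathbb E\min(1,|Y|^2)\lesssim1$. By (F2), for a suitable $C$ and every integer $i\ge1$, the event $|A_nX|>Ci^{1/\alpha_1+\varepsilon}$ implies $|A_{in}X|>1$. The latter has probability $O(1/(in))$. Hence $n\mathbb P(|Y|>x)\lesssim x^{-p}$ for $x\ge1$ and each $p<\alpha_1$. Integration gives both claims.

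(b) Fix a proper subspace $V$ and a time interval. The quadratic variation over that interval has range inside $V$ with probability zero. Otherwise $\operatorname{range}\Gamma\subset V$ and $\nu(V^c)<\infty$, so $L_1$ would charge a translate of $V$, contradicting (F1).

Now split an interval into $d$ pieces. By independence of increments, each piece almost surely raises the rank until it is full. The quadratic variation is therefore invertible over every interval with rational endpoints.

If $\Gamma\ne0$, condition on the jumps. Then $Z$ is a nonconstant quadratic polynomial in a Gaussian vector, so it has no atoms.

Suppose $\Gamma=0$. Consider the first jump $x=r^Ez$ in $[0,1]$ with $r>r_0$. Such a jump exists with probability tending to one as $r_0\downarrow0$. Given its time, $z$, and the rest of the process, $r$ has a density. Put $L'=L_1-x$ and $W'=W-xx^\top$. The matrix $W'$ is invertible by the preceding argument. The Sherman–Morrison formula gives
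$$
Z=L'^\top W'^{-1}L'+1-\frac{(1-b(r))^2}{1+c(r)},\qquad b(r)=L'^\top W'^{-1}x,\quad c(r)=x^\top W'^{-1}x .
$$
This function is analytic in $r\in(0,\infty)$, so it suffices to show that it is not constant.

If it were constant, letting $r\downarrow0$ would show that the fraction is identically one. Then
$$
2b=b^2-c=O(|r^Ez|^2)=O(r^{1-\varepsilon})\qquad(r\downarrow0)
$$
for every $\varepsilon>0$. But $b$ is a linear combination of functions $r^\lambda(\log r)^i$ with $\operatorname{Re}\lambda\le1/\alpha_1<1$. Such a combination can decay this fast only if it vanishes identically. This forces $c=0$, which is impossible since $x\ne0$. ∎

## B Proofs for Sections 2 and 3

The bounds on the iterates used below are proved in Lemma S2 of Section C.

### B.1 Proof of Theorem 1(a)

Condition (3) implies $\rho>1/\alpha_1$. Local smoothness and the global Lipschitz bound give $|\nabla\ell(\theta^*+e)-He|\lesssim|e|^2$ for all $e$. Summing the definition of $\zeta_k$ yields
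$$
H\sum_{k\le n}e_{k-1}+S_n=\sum_{k\le n}g_k-\sum_{k\le n}\zeta_k+O\Big(\sum_{k<n}|e_k|^2\Big). \tag{5}
$$
Fix $p\in(1,\alpha_1)$. Since $g_k=(e_{k-1}-e_k)/\eta_k$, summation by parts and Lemma S2(a) give
$$
\mathbb E\Big|\sum_{k\le n}g_k\Big|\lesssim1+n^\rho\,\mathbb E|e_n|+\sum_{1\le k<n}k^{\rho-1}\mathbb E|e_k|\lesssim n^{\rho/p}.
$$
By Lemma S2(b), there is an almost surely finite $C$ such that $|e_k|^2\le Ck^{(2-p)(1/p-\rho)}|e_k|^p$ for all $k\ge1$. Lemma S2(a) and Markov's inequality then give
$$
\sum_{k<n}|e_k|^2=O_p(n^{2/p-\rho}).
$$
For $p$ close to $\alpha_1$, condition (3) makes both $\rho/p$ and $2/p-\rho$ smaller than $1/\alpha_d$. Together with Lemma S2(c), this shows that $A_n$ times the right side of (5) is $o_p(1)$. Replacing $\sum e_{k-1}$ by $\sum e_k$ adds only $A_nH(e_n-e_0)=o_p(1)$. ∎

### B.2 Proof of Theorem 1(b)

Take the direct sum of two planar problems with losses
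$$
\ell_1(x,y)=x^2+xy+y^2,\qquad \ell_2(x,y)=\tfrac12(x^2+y^2)+\tfrac14(1-\cos x)\arctan y .
$$
The noise is additive, with independent standard symmetric stable coordinates. Their index is $\alpha$ in each $x$ direction and $\alpha'$ in each $y$ direction.

Bounding row sums gives $\|\nabla^2\ell_2-I\|<3/4$, and $\nabla^2\ell_2(0)=I$. Both assumptions hold with $\theta^*=0$. The matrix $A_n$ is diagonal, with entries $n^{-1/\alpha}$ and $n^{-1/\alpha'}$. The two problems evolve separately.

Define the averaging weights
$$
a_{t,n}(\lambda)=\lambda\eta_t\sum_{k=t}^n\prod_{i=t+1}^k(1-\lambda\eta_i).
$$
For fixed $\lambda>0$ they are bounded uniformly in $t\le n$ (Polyak and Juditsky, 1992, Lemma 1).

**Case $\rho>\alpha/\alpha'$.** The Hessian $H_1$ of $\ell_1$ has eigenvalues $3$ and $1$, with eigenvectors $(1,\pm1)$. In the $y$ coordinate of $nH_1\bar\theta_n$, the heavy noise at time $t$ has coefficient $-\{a_{t,n}(3)-a_{t,n}(1)\}/2$. Uniformly for $s=(n-t)\eta_n\in[1,2]$,
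$$
a_{t,n}(\lambda)=1-e^{-\lambda s}+o(1).
$$
Thus the number of these coefficients that are bounded away from zero is at least of order $n^\rho$. The coordinate consequently contains an independent $\alpha$-stable summand with scale $\gtrsim n^{\rho/\alpha}\gg n^{1/\alpha'}$. Stable densities are bounded, so the claim follows.

**Case $\rho<2/\alpha-1/\alpha'$.** Let $(x_k,y_k)$ be the iterates for $\ell_2$, and let $X'_k$ be the noise in the $y$ direction. Then
$$
y_k=(1-\eta_k)y_{k-1}-\eta_k(X_k'+U_{k-1}),\qquad U_k=\frac{1-\cos x_k}{4(1+y_k^2)}\in[0,\tfrac12].
$$
The weights $a_{t,n}(1)$ are nonnegative outside a fixed finite set of $t$. For large $n$ they exceed $1/2$ on $[n/4,3n/4]$, as one sees by keeping only the terms $k\le t+2/\eta_t$. Hence
$$
-\sum_{k\le n}y_k\ge\frac12\sum_{n/3\le k\le2n/3}U_k-O_p(n^{1/\alpha'}). \tag{6}
$$

Choose $\gamma$ with $\rho/\alpha<\gamma<\min(\rho,1/\alpha)$. Set $\Delta=\eta_nn^\gamma\to0$ and $l=\lfloor1/(20\eta_n)\rfloor$. Call $t\in[n/3,n/2]$ a *shock* if the $x$ noise at time $t$ lies in $[n^\gamma,2n^\gamma]$. The number of shocks is binomial, with mean of order $n^{1-\alpha\gamma}\to\infty$.

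Call a shock *good* if there is no other shock in $(t,t+l]$ and $\sum_{k=t}^{t+l}U_k\ge c_1l\Delta^2$, where $c_1>0$ is a small constant. We show that, given that $t$ is a shock, it is good with probability tending to one, uniformly in $t$.

Another shock in $(t,t+l]$ has probability $O(n^{\rho-\alpha\gamma})\to0$. For the second requirement, compare the trajectory with the one in which the shock is replaced by an independent unconditioned draw. The comparison trajectory has the unconditional law.

At time $t$, the difference between the trajectories points in the $x$ direction. With high probability its length lies in $[\Delta/2,7\Delta]$. The map $\nabla\ell_2$ is $2$-Lipschitz, and $\eta_k\le3\eta_n$ for $k\ge t$. During the next $l$ steps, the difference therefore moves by at most $(1+6\eta_n)^l-1<1/2$ times its initial length.

By Lemma S2(a), at each of these times the comparison iterate has norm above $\Delta/8$ with probability
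$$
O(\eta_n^{p-1}\Delta^{-p})=O(n^{\rho-\gamma p}).
$$
This tends to zero for $p$ close to $\alpha$. By Markov's inequality, with high probability at least half of the times in $[t,t+l]$ satisfy $|x_k|\ge\Delta/8$ and $|(x_k,y_k)|\le11\Delta$. At those times $U_k\gtrsim\Delta^2$, so the shock is good.

The expected number of shocks that are not good is therefore $o(n^{1-\alpha\gamma})$. Good shocks have disjoint windows. Thus, with high probability,
$$
\sum_{n/3\le k\le2n/3}U_k\gtrsim n^{1-\alpha\gamma}\,l\Delta^2\asymp n^{1-\rho+(2-\alpha)\gamma}.
$$
Let $\gamma$ approach its upper limit. If $\rho\ge1/\alpha$, the exponent approaches $2/\alpha-\rho>1/\alpha'$. If $\rho<1/\alpha$, it approaches $1-\rho(\alpha-1)>1/\alpha>1/\alpha'$. In either case, (6) proves the claim. ∎

### B.3 Proof of Theorem 2

**Step 1: second moments and scales.** Let $I$ be the initial block or a calibration block. By Lemma S2(c), $\sum_{k\in I}|A_m(g_k-X_k)|^2=o_p(1)$. By (F3), $\sum_{k\in I}|A_mX_k|^2=O_p(1)$. The Cauchy–Schwarz inequality gives
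$$
A_m\sum_{k\in I}(g_kg_k^\top-X_kX_k^\top)A_m^\top=o_p(1). \tag{7}
$$
The same holds for $I_0$, with $A_n$ in place of $A_m$. Since $W$ is invertible and $m=n^{1+o(1)}$, equations (2) and (7) imply
$$
\hat s_1=n^{-\beta_1+o_p(1)},\qquad \hat s_d=n^{-\beta_d+o_p(1)}.
$$
With high probability, the selected degree takes one of at most two values, each satisfying $(D+1)\beta_1>\beta_d$. The leading terms in the expansions below do not depend on $D$. It therefore suffices to prove those expansions for each such fixed degree.

Put $\gamma=\beta_d/(D+1)<\beta_1$. Then
$$
h=n^{-\gamma+o_p(1)},\qquad R=n^{-(\gamma+\beta_1)/2+o_p(1)},
$$
so $R/h$ is polynomially small.

Let $\mathcal B_n$ be the ball of radius $R$ about $\theta_n$. Lemma S2(b) gives $\max_{m\le k\le n}|e_k|=O_p(n^{-\beta_1+\varepsilon})$ for every $\varepsilon>0$. Strong convexity gives $|\theta-\theta^*|\le rs_1/\mu$ on $\mathcal O_n(r)$. Hence, with high probability, the interior of $\mathcal B_n$ contains $\theta_m,\dots,\theta_n$ and all of $\mathcal O_n(\log n)$.

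**Step 2: interpolation.** Let $p_*$ be the Taylor polynomial of degree $D$ of $\nabla\ell$ at $\theta_n$. At an interpolation node, $\hat p-p_*$ is the sum of three terms:

- The average of $m$ copies of $X$. After multiplication by $nA_n$, it is $O_p((n/m)\|A_nA_m^{-1}\|)=O_p(\log n)$.
- The centered average of the differences $g(\theta_n+hz,\xi)-g(\theta^*,\xi)$. By Assumption 1, it is $O_p(h/\sqrt m)$. After multiplication by $nA_n$, it is $o_p(1)$.
- A Taylor remainder of order $h^{D+1}=\hat s_d$. After multiplication by $nA_n$, it is $O(\hat s_d/s_d)$.

The polynomial $x\mapsto nA_n(\hat p-p_*)(\theta_n+hx)$ is therefore $O_p(n^\varepsilon)$ at each node $z$, for every $\varepsilon>0$. These nodes are fixed and determine the polynomial, so its coefficients obey the same bound. Its oscillation over $|x|\le R/h$ is thus polynomially small.

In addition,
$$
\sup_{\mathcal B_n}|nA_n(\nabla\ell-p_*)|\lesssim(\hat s_d/s_d)(R/h)^{D+1}
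$$
with high probability, and this is polynomially small. Consequently,
$$
\sup_{\theta,\theta'\in\mathcal B_n}\big|nA_n\{(\hat p-\nabla\ell)(\theta)-(\hat p-\nabla\ell)(\theta')\}\big|=o_p(1). \tag{8}
$$
Let $\bar X_b$ be the average of $X_k$ over $I_b$. Insert $g_k=\nabla\ell(\theta_{k-1})+X_k+\zeta_k$ into (4). Equation (8) and Lemma S2(c) give
$$
\sup_{\theta\in\mathcal B_n}\big|nA_n\{\hat G_b(\theta)-\nabla\ell(\theta)-\bar X_b\}\big|=o_p(1),\qquad 0\le b\le B. \tag{9}
$$

**Step 3: coverage.** Define
$$
L^{(n)}=nA_n\bar X_0,\qquad W_n=n^2n_0^{-1}A_n\Sigma_0A_n^\top .
$$
Since $n_0/n\to1$, (F3) and (7) give $(L^{(n)},W_n)\Rightarrow(L_1,W)$. By (9), uniformly on $\mathcal B_n$,
$$
T_0(\theta)^{1/2}=\big|W_n^{-1/2}\{nA_n\nabla\ell(\theta)+L^{(n)}\}\big|+o_p(1). \tag{10}
$$
Because $\alpha_1>1$, (F2) implies $\|mA_m(nA_n)^{-1}\|\to0$. Hence, for $b\ge1$,
$$
mA_m(\hat G_b-\hat G_0)=A_m\sum_{k\in I_b}X_k+o_p(1).
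$$
The variables $X_k$ in different blocks are independent. By (7) and (F3), $(T_1,\dots,T_B)$ converges jointly with $(L^{(n)},W_n)$ to i.i.d. copies of $Z$ that are independent of $(L_1,W)$.

By Lemma S1(b), the rank of $L_1^\top W^{-1}L_1$ among the $B+1$ limiting values is uniform. Equation (10) therefore yields
$$
\mathbb P(\vartheta_n\in\mathcal R_n)\to\frac j{B+1}=1-\delta \tag{11}
$$
for every deterministic sequence with $nA_n\nabla\ell(\vartheta_n)\to0$. This includes $\vartheta_n=\theta^*$.

**Step 4: shape and volume.** Use the coordinates $y=nA_n\nabla\ell(\theta)$. By (10), the image of $\mathcal R_n$ lies between the ellipsoids
$$
\{y:|W_n^{-1/2}(y+L^{(n)})|\le\hat q^{1/2}\pm o_p(1)\}.
$$
Both lie in a ball of radius $O_p(1)$. Their preimages therefore lie inside $\mathcal B_n$ with high probability, so the restriction to $\mathcal B_n$ removes nothing from the inner one. This also proves $\mathcal R_n\subset\mathcal O_n(r_n)$.

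On $\mathcal O_n(\log n)$, the change of coordinates has Jacobian $v_n^{-1}(\det H+o(1))$ in absolute value. The volume limit follows. ∎

### B.4 Proof of Theorem 3

For $Q\in\mathcal N_n(\varepsilon)$, the chi-square divergence of $Q^{\otimes2n}$ from $\mathbb P^{\otimes2n}$ is at most $e^{2\varepsilon^2}-1$. Thus their total variation distance is $O(\varepsilon)$, uniformly for $\varepsilon\le1$.

**(a)** Write
$$
\mathbb E_Qg(\theta,\xi)=\nabla\ell(\theta)+\mathbb E[fX]+\mathbb E[f\{g(\theta,\xi)-X\}].
$$
The last term vanishes at $\theta^*$ and is $K\varepsilon n^{-1/2}$-Lipschitz. For large $n$, the whole map is continuous and strongly monotone. It has a unique zero, and $|\theta_Q-\theta^*|\lesssim|\mathbb E[fX]|$.

By Lemma S1(a),
$$
|nA_n\mathbb E[fX]|\le(n\mathbb Ef^2)^{1/2}\big(n\mathbb E[|Y|^2;|Y|\le1]\big)^{1/2}+\varepsilon\, n\mathbb E[|Y|;|Y|>1]\lesssim\varepsilon .
$$
Hence $|\theta_Q-\theta^*|\lesssim\varepsilon s_1$. Since $s_1/(s_d\sqrt n)\to0$, it follows that $|nA_n\nabla\ell(\theta_Q)|\lesssim\varepsilon$. Equation (11) and the total variation bound prove local validity.

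**(b)** Define
$$
\psi_n=\frac Y{1+|Y|^2}-\mathbb E\frac Y{1+|Y|^2}.
$$
Then $|\psi_n|\le1$ and $n\mathbb E|\psi_n|^2\lesssim1$. Since $\mathbb EY=0$, uniformly for $\theta\in\mathcal O_n(1)$,
$$
nA_n\mathbb E[g(\theta,\xi)\psi_n^\top]=F_n+O\Big(\frac{s_1}{s_d\sqrt n}\Big).
$$
By (F3), this matrix has a uniformly bounded inverse for large $n$.

Given $\varepsilon_n\to0$ and $\theta\in\mathcal O_n(\varepsilon_n)$, we can therefore solve
$$
\nabla\ell(\theta)+\mathbb E[g(\theta,\xi)\psi_n^\top]\,b=0
$$
with $|b|\lesssim\varepsilon_n$. The choice $f=b^\top\psi_n$ defines a law $Q\in\mathcal N_n(C\varepsilon_n)$ with $\theta_Q=\theta$. Local validity and the total variation bound give the first claim.

Let $\pi_n$ be the fraction of the volume of $\mathcal O_n(\varepsilon_n)$ covered by $\mathcal C_n$. Fubini's theorem gives $\mathbb E\pi_n\ge1-\delta-o(1)$. As $\pi_n\le1$, we get $\mathbb P(\pi_n\ge\varepsilon_n)\ge1-\delta-o(1)$. On this event, $\operatorname{vol}(\mathcal C_n)\gtrsim\varepsilon_n^{d+1}v_n$. Take $\varepsilon_n=\kappa_n^{1/(d+2)}$.

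**(c)** Put $\varepsilon_i=\varepsilon_02^{-i}$ for $i\ge1$, with $\varepsilon_0\le1/4$ small. Choose large $n_i\uparrow\infty$ with $\kappa_{n_i}\le\varepsilon_i^{d+1}$. Let $V_i$ be independent and uniform on the unit ball, and set
$$
f=\sum_{i\ge1}\varepsilon_iV_i^\top\psi_{n_i},\qquad dQ=(1+f)\,d\mathbb P .
$$
Let $Q_i$ be the law obtained by deleting the $i$th term. The chi-square divergence of $Q$ from $Q_i$ is $O(\varepsilon_i^2/n_i)$. Their total variation distance on $2n_i$ observations is therefore $O(\varepsilon_i)$.

Conditionally on all $V_k$ with $k\ne i$, the vector $n_iA_{n_i}\nabla\ell(\theta_Q)$ is a constant minus $\varepsilon_iF_{n_i}V_i$. Since $\nabla\ell$ is Lipschitz, $\theta_Q$ has conditional density at most $C/(\varepsilon_i^dv_{n_i})$. Data drawn from $Q_i$ are independent of $V_i$. Hence
$$
\mathbb E_V\,Q\{\theta_Q\in\mathcal C_{n_i},\ \operatorname{vol}(\mathcal C_{n_i})<\kappa_{n_i}v_{n_i}\}\lesssim\varepsilon_i+\kappa_{n_i}\varepsilon_i^{-d}\lesssim\varepsilon_i .
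$$
These bounds are summable, so the probabilities tend to zero for almost every $(V_i)$. The conclusion follows from coverage under $Q$, once we check that $Q$ satisfies the assumptions.

The loss changes by a linear function, so Assumption 1 holds if $\varepsilon_0$ is small. For Assumption 2, note that $f(x)$ tends to a constant $c_0$ as $|x|\to\infty$. Since $A_n\to0$, we have $nQ(A_n\xi\in\cdot)\to(1+c_0)\nu$ away from zero. Truncated covariance matrices under $Q$ lie between $3/4$ and $5/4$ times those under $\mathbb P$. The tail bound in the proof of Lemma S1(a) also holds under $Q$.

It follows that $A_n\sum_{k\le n}(\xi_k-\mathbb E_Q\xi)$ is tight and uniformly integrable under $Q$. Each limit point is centered and infinitely divisible, with Lévy measure $(1+c_0)\nu$ and Gaussian covariance between $3\Gamma/4$ and $5\Gamma/4$. Taking $f=0$ shows also that $\mathbb EL_1=0$.

By the direct sum in (F1), each limit point is the law of $ML_1$ for some $M$ in a fixed compact set of invertible matrices. On the jump subspace one takes $M=(1+c_0)^E$. Correcting $A_n$ by the inverses of such matrices gives convergence to $L_1$. Passing to regularly varying norming matrices introduces only bounded factors with bounded inverses, by convergence of types. No shift is needed, because all limits are centered. Thus Assumption 2 holds, with the same order of $v_n$. ∎

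### B.5 Proof of Theorem 4

**(a)** Apply (8) with $\theta'=\theta^*$ and $\theta=\theta^*+H^{-1}(nA_n)^{-1}y$, where $|y|\le1$. We have $nA_n\nabla\ell(\theta)=y+O(s_1^2/s_d)=y+o(1)$. Hence
$$
M_n:=A_n\hat HH^{-1}A_n^{-1}\to I\quad\text{in probability}. \tag{12}
$$
With high probability, $\hat H$ is invertible and $\hat\theta_n$ is the zero of the affine map $\hat G_0$. By (9) and (F2),
$$
nA_nH(\hat\theta_n-\theta^*)=-M_n^{-1}nA_n\hat G_0(\theta^*)=-A_nS_n+o_p(1).
$$
The set $\{T_0\le\hat q\}$ is an ellipsoid. By Section B.3, its intersection with $\mathcal B_n$ is nonempty and avoids the boundary of $\mathcal B_n$, with high probability. It then lies inside $\mathcal B_n$ and equals $\mathcal R_n$.

**(b)** The inverse map $\Psi=(\nabla\ell)^{-1}$ satisfies
$$
\Psi(y)=\theta^*+H^{-1}y-\tfrac12H^{-1}J(y)+O(|y|^3). \tag{13}
$$
Let $\varepsilon_n\to0$. The $d+1$ points
$$
\theta^*,\qquad \Psi(\varepsilon_ns_iu_i)\ \ (1\le i<d),\qquad \Psi(-\varepsilon_ns_1u_1)
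$$
lie in $\mathcal O_n(\varepsilon_n)$. By Theorem 3(b), $\mathcal C_n$ contains all of them, and hence their simplex, with probability at least $1-(d+1)\delta-o(1)$.

The first $d-1$ edges from $\theta^*$ are $\varepsilon_ns_i(H^{-1}u_i+o(1))$. Adding the first edge to the last gives $-\varepsilon_n^2s_1^2(H^{-1}J(u_1)+o(1))$ and leaves the determinant unchanged. The simplex therefore has volume
$$
\frac{\varepsilon_n^{d+1}}{d!\,\det H}\;v_n\,\frac{s_1^2}{s_d}\,\big(|u_d^\top J(u_1)|+o(1)\big).
$$
Take $\varepsilon_n=\kappa_n^{1/(d+2)}$. ∎

### B.6 Proof of Corollary 1

Put $w_n=A_n^{-\top}w$. The law of large numbers gives
$$
w_n^\top(A_nC_nA_n^\top)w_n=w^\top C_nw=O_p(n).
$$
Since $W$ is invertible, $|w_n|=O(\sqrt n)$.

**(a)** Here $2\beta_1>1/2\ge\beta_d$. Multiplying the expansion in Theorem 4(a) by $w_n^\top$ gives
$$
n\,a^\top(\hat\theta_n-\theta^*)=-w^\top S_n+o_p(\sqrt n).
$$
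The central limit theorem proves the first claim.

Next, $A_n^{-\top}\hat H^{-\top}a=M_n^{-\top}w_n=w_n+o_p(\sqrt n)$ by (12). Together with (7), this yields
$$
a^\top\hat H^{-1}\Sigma_0\hat H^{-\top}a=\frac1{n_0}\sum_{k\in I_0}(w^\top X_k)^2+o_p(1)=\sigma^2+o_p(1).
$$

**(b)** For $\theta=\Psi(y)\in\mathcal O_n(r)$, we have $|w^\top y|\le r|w_n|/n$. For bounded $r$, equation (13) gives
$$
a^\top(\theta-\theta^*)=-\tfrac12w^\top J(y)+O(n^{-1/2}+s_1^3).
$$
Since $2\beta_1<1/2$, Theorem 2 bounds the diameter of the projection of $\mathcal R_n$ by $O_p(s_1^2)$.

For the lower bound, apply Theorem 3(b) to the slab of all $\theta$ for which $a^\top\theta$ lies in the given interval. With probability at least $1-2\delta-o(1)$, the slab contains both $\theta^*$ and $\Psi(s_1u_1/\log n)$. Their values of $a^\top\theta$ differ by at least a constant times $s_1^2/\log^2n=n^{-2\beta_1+o(1)}$. ∎

## C Auxiliary lemma

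The following bounds are of a standard type. Part (a) parallels Wang et al. (2021, Theorem 3), and part (b) uses the supermartingale argument of Robbins and Siegmund (1971). We include the proof because our assumptions differ.

**Lemma S2.** Let Assumptions 1 and 2 hold. Let $\eta_k=ck^{-\rho}$ with $0<\rho<1$, or let $\eta_k=c\log(k+1)/k$ and put $\rho=1$.

(a) For $1<p<\alpha_1$, $\ \mathbb E|e_k|^p\lesssim\eta_k^{p-1}$.

(b) If $\rho>1/\alpha_1$, then almost surely $|e_k|=O(k^{1/\alpha_1-\rho+\varepsilon})$ for every $\varepsilon>0$.

(c) If $\rho>1/\alpha_1$, then for some $\varepsilon>0$,
$$
\max_{t\le n}\Big|\sum_{k\le t}\zeta_k\Big|+\Big(\sum_{k\le n}|g_k-X_k|^2\Big)^{1/2}=O_p(n^{1/2-\varepsilon}).
$$

*Proof.* Let $\mathbb E_{k-1}$ denote expectation given $\xi_1,\dots,\xi_{k-1}$. For $1<p\le2$, the gradient of $|x|^p$ is Hölder continuous of order $p-1$. Thus
$$
|x+y|^p\le|x|^p+p|x|^{p-2}\langle x,y\rangle+C|y|^p,
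$$
with the middle term zero when $x=0$. Apply this with $x=e_{k-1}-\eta_k\nabla\ell(\theta_{k-1})$ and $y=-\eta_k(X_k+\zeta_k)$.

For large $k$, strong convexity gives $|x|\le(1-\mu\eta_k/2)|e_{k-1}|$. Also $\mathbb E_{k-1}y=0$ and $\mathbb E_{k-1}|y|^p\lesssim\eta_k^p(1+|e_{k-1}|^p)$. All iterates have finite $p$th moments by induction. For some $c_0>0$ and all large $k$,
$$
\mathbb E_{k-1}|e_k|^p\le(1-c_0\eta_k)|e_{k-1}|^p+C\eta_k^p . \tag{14}
$$
Since $k\eta_k\to\infty$, we have $\eta_{k-1}/\eta_k=1+o(\eta_k)$. Induction in (14) proves (a).

For (b), take $p>1/\rho$ and $0<b<\rho p-1$. Then $\sum_ii^b\eta_i^p<\infty$, and $k^b(1-c_0\eta_k)\le(k-1)^b$ for large $k$. By (14),
$$
k^b|e_k|^p+C\sum_{i>k}i^b\eta_i^p
$$
is eventually a nonnegative supermartingale, so it is almost surely bounded. Let $b\uparrow\rho p-1$ and $p\uparrow\alpha_1$ along sequences.

For (c), the $\zeta_k$ are martingale differences with
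$$
\mathbb E_{k-1}|\zeta_k|^2\le\mathbb E_{k-1}|g_k-X_k|^2\le K^2|e_{k-1}|^2 .
$$
By (b), $\sum_{k<n}|e_k|^2=o(n^{1-2\varepsilon})$ almost surely for some $\varepsilon>0$. Stop just before the predictable sum $\sum_{k\le t}|e_{k-1}|^2$ exceeds $n^{1-2\varepsilon}$. With high probability, no stopping occurs by time $n$. Doob's and Markov's inequalities for the stopped sums prove (c). ∎
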